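\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\<{\langle}\def\>{\rangle}
\def\N{\mathbb{N}}\def\R{\mathbb{R}}\def\C{\mathbb{C}}\def\Z{\mathbb{Z}}
\def\g{\mathfrak{g}}\def\X{\mathsf{X}}\def\Y{\mathsf{Y}}\def\eps{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}

\title{The dual pairs of exponential families whose variance functions are exponential polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two natural exponential families on $\R^n$ are dual, in the sense of Letac, when their cumulant functions are Legendre transforms of each other, up to the sign of the variable. We find all the dual pairs whose two variance functions are exponential polynomials, with no bound on the dimension, the degrees or the number of exponentials. Up to an affine map they are the products of simple quadratic families having a dual, of duals of these, of Wishart families and of dilogarithm families. In particular, up to translation, the self dual families whose variance function is an exponential polynomial are the orthogonal products of standard Gaussian, Wishart and dilogarithm families. On the real line it is enough to assume that the variance functions are meromorphic in the plane, whereas self dual families with algebraic variance functions can depend on arbitrarily many parameters. We also prove, with no assumption on the form of the variance functions, that a steep infinitely divisible family with an infinitely divisible dual is a linear image of a product of families on $\R$.
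\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

For a measure $\mu$ on $\R$ write $\ell_\mu(s)=\log\int e^{-sx}\mu(dx)$, and let $m=-\ell'_\mu(s)$ be the mean attached to the parameter $s$. The standard Gaussian law gives $s+m=0$ and the gamma measure of shape $p$ gives $sm=p$. Now take $-1<a\le 1$, $b>0$, and the compound Poisson measure on $b^{-1}\N$ such that
$$\ell_\mu(s)=b^2\sum_{j=1}^\infty\frac{1-(-a)^j}{j^2}\,e^{-js/b},\qquad s>0.$$
Summing the differentiated series, we get the relation between $s$ and $m$ and then the variance function:
\begin{equation}\label{DILOG}
e^{-s/b}+e^{-m/b}+a\,e^{-(s+m)/b}=1,\qquad V(m)=\frac{(e^{m/b}-1)(1+ae^{-m/b})}{1+a}.
\end{equation}
We call the exponential family $F_{a,b}$ generated by this measure a \emph{dilogarithm family}. All three relations are symmetric in $s$ and $m$. So is the relation $m=ps^{-1}$ between positive definite matrices which comes from the Wishart laws. Are there others of this kind?

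The question comes from Letac \cite{LETAC}. He calls $\mu^*$ a dual of a measure $\mu$ on $\R^n$ when $-\ell'_{\mu^*}$ inverts $-\ell'_\mu$, so that a symmetric relation means self duality. He computes a dictionary of dual pairs and discovers the self dual families $F_{0,1}$ and $F_{1,1}$, with variance functions $e^m-1$ and $\sinh m$. He then asks which measures have a dual, and for a characterization of self duality. Yahata \cite{YAHATA} has since decided the existence of the dual for each of the \emph{simple quadratic} families of Casalis \cite{CASALIS}, those whose variance function is the sum of $c\,m\otimes m$ and an affine function of $m$.

These works start from a given family. We go in the other direction, in the tradition of the classifications by variance functions of Morris \cite{MORRIS}, Letac and Mora \cite{LETACMORA} and Casalis \cite{CASALIS91,CASALIS}. An \emph{exponential polynomial} is a finite sum $\sum_\lambda P_\lambda(m)e^{\<\lambda,m\>}$, where $\lambda\in\C^n$ and the $P_\lambda$ are polynomials. We say that a dual pair $(F,F^*)$ is \emph{elementary} if the entries of both variance functions are exponential polynomials. The Poisson--Landau pair, the multinomial pair and all the self dual families of \cite{LETAC} are elementary. The classical results just quoted bound the degree by two or three. Here no bound is assumed: duality produces one.

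\begin{theorem}\label{thm:1}
An exponential family $F$ on $\R^n$ has a dual $F^*$ such that $(F,F^*)$ is elementary if and only if $F$ is an affine image of a product of families of the following kinds.
\begin{enumerate}
\item A Gaussian or Poisson family on $\R$, a multinomial family, or a negative multinomial--gamma family on $\R^d$ with J\o rgensen parameter $\lambda>0$ such that $\lambda\ge (d-1)/2$.
\item The dual of a family of the first kind.
\item A Wishart family on an irreducible symmetric cone.
\item A dilogarithm family $F_{a,b}$.
\end{enumerate}
\end{theorem}

The threshold $(d-1)/2$ is taken from \cite{YAHATA}. What is new is that the list is complete. This answers the question on self duality within the class of exponential polynomials.

\begin{theorem}\label{thm:2}
Let $F$ be an exponential family on $\R^n$ whose variance function is an exponential polynomial. Then $F$ is self dual if and only if, up to a translation, it is the product along an orthogonal decomposition of $\R^n$ of Gaussian families of variance one, of dilogarithm families, and of Wishart families of simple Euclidean Jordan algebras for which the given scalar product is associative.
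\end{theorem}

For $n=1$ both theorems remain true for variance functions which are only assumed to be meromorphic on $\C$. Some assumption is needed, since self dual families with algebraic variance functions can depend on arbitrarily many parameters (Proposition \ref{prop:many}). Our last theorem replaces the assumption on the variance functions by a probabilistic one.

\begin{theorem}\label{thm:3}
If a steep infinitely divisible exponential family on $\R^n$ has an infinitely divisible dual, then it is a linear image of a product of $n$ families on $\R$.
\end{theorem}

Section 2 fixes the notation, continues the two cumulant functions to $\C^n$, and gives a criterion for a family to be a product. Section 3 treats the real line.

Section 4 shows that, in dimension at least two, an exponential in one variance function of an irreducible pair forces the other one to be simple quadratic. A study of monodromy produces a cut in the sense of \cite{CUTS}, that is a coordinate whose variance depends only on its own mean, as in the diagonal families of \cite{DIAGONAL}.

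Section 5 treats two polynomial variance functions. The main point is that the vector fields which are polynomial both in the parameter and in the mean form a Lie algebra of finite dimension, to which theorems of Cartan and of Kobayashi and Nagano apply. Reading a Jordan algebra in a third derivative is an idea of Koecher; see \cite{CASALIS91,HILDEBRAND}. Jordan algebras also arise from homogeneous polynomials with a polynomial multiplicative Legendre transform, in degree three in \cite{EKP} and for hyperbolic polynomials in \cite{WEI}. No homogeneity is assumed here.

Section 6 proves Theorems \ref{thm:1} and \ref{thm:2}, Section 7 proves Theorem \ref{thm:3}, and Section 8 lists what remains open.

\section{Dual pairs and their analytic continuation}\label{sec:2}

\subsection{Notation}
We keep the conventions of \cite{LETAC}. Let $\mu$ be a positive measure on $\R^n$, not carried by an affine hyperplane, whose Laplace transform $B_\mu(s)=\int e^{-\<s,x\>}\mu(dx)$ is finite on a set with nonempty interior $S(\mu)$. Put $\ell_\mu=\log B_\mu$. The family $F$ generated by $\mu$ has domain of the means $M_F=-\ell'_\mu(S(\mu))$, and its variance function is defined by $V_F(-\ell'_\mu(s))=\ell''_\mu(s)$. A measure $\mu^*$ of the same type is a dual of $\mu$ if $M_F\subset S(\mu^*)$ and $-\ell'_{\mu^*}(-\ell'_\mu(s))=s$ on $S(\mu)$. An exponential tilt of one measure translates the other. Thus the family $F^*$ generated by $\mu^*$ is defined up to translation, and $F$ is called \emph{self dual} when $F^*$ is a translate of $F$.

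The multinomial families have Laplace transform $(1+e^{-s_1}+\cdots+e^{-s_d})^N$, where $N$ is a positive integer. The negative multinomial--gamma families on $\R^d$ have Laplace transform $\Delta^{-\lambda}$, where
$$\Delta=1-\sum_{i\le d}e^{-s_i}\qquad\text{or}\qquad \Delta=s_{j+1}-\sum_{i\le j}e^{-s_i}-\frac12\sum_{i>j+1}s_i^2,\quad 0\le j<d.$$
The Wishart families of a simple Euclidean Jordan algebra have Laplace transform $(\det s)^{-p}$, with $p>0$ in the Gindikin set \cite{FK}. For the algebra $\R$ they are the gamma families.

The proofs are easier to read without signs. Put $\theta=-s$, $k(\theta)=\ell_\mu(-\theta)$, $u=\ell_{\mu^*}$, $V=V_F$ and $W(\theta)=V_{F^*}(-\theta)$. Then
\begin{equation}\label{BASIC}
m=k'(\theta),\qquad \theta=u'(m),\qquad V(m)=k''(\theta),\qquad W(\theta)=u''(m)=V(m)^{-1}.
\end{equation}
After a tilt, a translation and a linear change we may assume that $\mu$ and $\mu^*$ are probabilities, that $k'(0)=0$ and that $k''(0)=I$. In Sections 2 to 5 we use only \eqref{BASIC} near $0$, the form of $V$ and $W$, and the fact that $e^k$ and $e^u$ are Laplace transforms. So every statement there remains true when $(k,\theta,W)$ and $(u,m,V)$ are exchanged.

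We extend $\<\cdot,\cdot\>$ bilinearly to $\C^n$ and regard $\theta$ and $m$ as two coordinate systems near one point. For $x,y\in\C^n$, let $X_x$ be the vector field with components $x$ in the coordinates $\theta$, and $Y_y$ the field with components $y$ in the coordinates $m$. In the other system their components are $V(m)x$ and $W(\theta)y$. Since $X_x$ preserves the volume $d\theta=dm/\det V$, and $Y_y$ preserves $dm=d\theta/\det W$, we have
\begin{equation}\label{DIV}
X_x\det V=\operatorname{div}_m(Vx)\,\det V,\qquad Y_y\det W=\operatorname{div}_\theta(Wy)\,\det W.
\end{equation}

\subsection{Continuation}
When $V$ and $W$ are entire, let $D$ and $D^*$ be the zero sets in $\C^n$ of $\det V$ and $\det W$.

\begin{lemma}\label{lem:cont}
Suppose that $V$ and $W$ are entire.

\emph{(a)} The function $u$ continues analytically along every path in $\C^n\setminus D$, and two branches differ by an affine function. Each branch of $u'$ takes its values outside $D^*$ and is locally inverted by a branch of $k'$. The difference of two branches of $u'$ is a period of $W$.

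\emph{(b)} The convex set $S(\mu^*)$ is the connected component of $0$ in $\R^n\setminus D$. An irreducible component of $D$ along which $V^{-1}$ has a simple pole does not meet the tube $S(\mu^*)+i\R^n$.
\end{lemma}

\begin{proof}
(a) The Hessian $u''=V^{-1}$ is holomorphic on the connected set $\C^n\setminus D$, which gives the first sentence. The identity $W(u'(m))V(m)=I$ persists along any path. Hence the image path avoids $D^*$, the function $k$ continues along it, and $k'\circ u'$ remains the identity. If $u'$ and $u'+\omega$ are two branches, then $W(\theta+\omega)=W(\theta)$ on an open set.

(b) On the tube we have $V\cdot(\log B_{\mu^*})''=I$, so $S(\mu^*)$ does not meet $D$. If a boundary point $p$ of $S(\mu^*)$ were outside $D$, then $t\mapsto B_{\mu^*}(tp)$ would continue analytically through its abscissa of convergence $t=1$. This is impossible for a positive measure \cite[Chapter II, Theorem 5b]{WIDDER}. Finally, the poles of $(\log B_{\mu^*})''$ in the tube come from the zeros of $B_{\mu^*}$, and they have order exactly two.
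\end{proof}

By (b) and its symmetric statement, $u'$ maps $S(\mu^*)$ into $-S(\mu)$. So in this situation $\mu$ is also a dual of $\mu^*$.

\subsection{Products}
Call $F$ \emph{irreducible} if it is not an affine image of a product of two families of smaller dimensions. If $k$ is, near $0$, a sum of functions of two complementary groups of variables, then so is $u$. The measures $\mu$ and $\mu^*$ are then products, and their factors form dual pairs, which are elementary if $(F,F^*)$ is. So it is enough to study irreducible families.

\begin{lemma}\label{lem:split}
Let $F$ be irreducible and $n\ge2$.

\emph{(a)} There is no subspace $A$ of $\C^n$, other than $0$ and $\C^n$, such that $k''(\theta)A$ is independent of $\theta$.

\emph{(b)} If $V$ is entire and $v\in\R^n\setminus\{0\}$, then $\<v,u''v\>$ is not constant.
\end{lemma}

\begin{proof}
(a) Otherwise the real symmetric matrices $k''(\theta)$ preserve $A$, since $k''(0)=I$. They commute with the Hermitian projection $P_1+iP_2$ on $A$, where $P_1$ is real symmetric and $P_2$ is real skew. If $P_1$ is not scalar, its eigenspaces make $k''$ block diagonal, and $F$ is reducible. If $P_1=cI$, then $0<c<1$ and $P_2^2=(c^2-c)I$. The symmetric trilinear form $T=k'''(\theta)$ satisfies
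$$T(P_2x,y,z)=-T(x,P_2y,z)=T(x,y,P_2z)=-T(P_2x,y,z).$$
Hence $T=0$. Thus $F$ is Gaussian, and again reducible.

(b) Otherwise, in real linear coordinates $m=(t,y)$ with $\partial_t=\partial_v$, we have $u=ct^2/2+tu_1(y)+u_0(y)$. For real $y$ near $0$ this gives $\det u''=c\det(P(y)+tu_1''(y))$ with $P(y)$ positive definite. Since $\det u''\det V=1$ for all complex $t$, the symmetric matrix $P^{-1/2}u_1''P^{-1/2}$ has no nonzero eigenvalue. So $u_1''=0$ and $u''v$ is constant, contrary to (a).
\end{proof}

\section{The real line}\label{sec:3}

\begin{proposition}\label{prop:line}
Let $n=1$ and suppose that $V$ and $W$ extend to meromorphic functions on $\C$. Then one of them is a polynomial of degree at most two, or $F$ is an affine image of some $F_{a,b}$. If both are polynomials, $F$ is an affine image of a Gaussian or gamma family.
\end{proposition}

\begin{proof}
We set aside the Gaussian case, so that $V$ and $W$ are not constant. The function $u'$ continues along the paths which avoid the zeros of $V$, and $W(u')=u''=1/V$. At a pole of $V$ of order $j\ge1$, the order of $u''$ is $j$, while the order of $W(u')$ is a multiple of $j+1$. Hence $V$ is entire, and so is $W$.

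Let $\Gamma$ and $\Gamma^*$ be the groups of differences between the branches of $u'$ and of $k'$. They consist of periods of $W$ and of $V$ respectively, so each is trivial or infinite cyclic. By Lemma \ref{lem:cont}(a), $\theta$ is a value of $u'$ at $m$ if and only if $m$ is a value of $k'$ at $\theta$. Therefore $u'$ induces a biholomorphic map from $(\C\setminus D)/\Gamma^*$ onto $(\C\setminus D^*)/\Gamma$. As coordinates on the quotients take $x=m$ or $x=e^{m/c}$, and $y=\theta$ or $y=e^{\theta/c'}$. An injective holomorphic function has no isolated essential singularity. So $y(x)$ extends injectively across the image of $D$, and then across $0$ and $\infty$. It is therefore a M\"obius map $y=(\alpha x+\beta)/(\gamma x+\delta)$.

If $x=m$, then $V=dm/d\theta$ is a polynomial of degree at most two. If $y=\theta$ the same holds for $W$. If $V$ and $W$ are both polynomials, then both groups are trivial and $V$ is a multiple of $(\gamma m+\delta)^2$, which is the gamma case.

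Suppose now that both coordinates are exponentials. Then $V$ is a multiple of $(\alpha x+\beta)(\gamma x+\delta)/x$. As $V$ is not constant it has zeros, all simple, and as it is real on $\R$ the number $c$ is real or purely imaginary. By Lemma \ref{lem:cont}(b) we have $S(\mu^*)\ne\R$, so $V$ has a real zero. Similarly $W$ has a real zero. If $V$ had real zeros on both sides of $0$, then $u'$ would map $S(\mu^*)$ onto $\R$ and $W$ would have no real zero. So $S(\mu^*)$ is a half line and $c$ is real. The same holds for $S(\mu)$ and $c'$.

After an affine change and a tilt, both half lines are $(0,\infty)$ and $|c|=|c'|=b$. Then $e^{-m/b}$ is a decreasing M\"obius function of $r=e^{-s/b}$ which maps $(0,1)$ onto itself. It equals $(1-r)/(1+ar)$ for some $a>-1$. If $a>1$, then $W$ has a simple zero where $r=-1/a$, in the half plane $\operatorname{Re}s>0$, contrary to Lemma \ref{lem:cont}(b). Thus $a\le1$ and \eqref{DILOG} holds.
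\end{proof}

\section{Variance functions which contain an exponential}\label{sec:4}

In this section $(F,F^*)$ is elementary, $F$ is irreducible, $n\ge2$, and $W$ is not a polynomial.

\begin{proposition}\label{prop:exp}
Under these assumptions $F$ is simple quadratic.
\end{proposition}

\subsection{A hyperplane along which $u$ looks like $x\log x$}

\begin{lemma}\label{lem:hyp}
After a rotation of $\R^n$, the set $D$ contains a hyperplane $D_1=\{m_1=a\}$, with $a\in\C$, near some point of which a branch of $u$ is
$$\gamma\,(m_1-a)\log(m_1-a)+R(m),$$
where $\gamma\in\C\setminus\{0\}$ and $R$ is holomorphic.
\end{lemma}

\begin{proof}
Consider the ring of germs $P(m)/(\det V(m))^j$, where $P$ is an exponential polynomial. It is stable under the $X_x$ and contains the entries of $W$. Applying to an entry of $W$ a suitable differential operator in $\theta$ with constant coefficients, we see that the ring contains $e^{\<\lambda,\theta\>}$ for some $\lambda\ne0$. As $W$ is real, it also contains $e^{\<\bar\lambda,\theta\>}$. Replacing $\lambda$ by $\lambda+\bar\lambda$ when this is not zero, we may assume that $\lambda=\iota v$, with $v$ real and $\iota\in\{1,i\}$. So $\varphi(m)=e^{\iota\,\partial_vu(m)}$ is a quotient of two exponential polynomials, and its zeros and poles lie in $D$.

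Suppose that every component of the divisor of $\varphi$ is a union of lines parallel to $v$. For $m$ near $0$, the function $t\mapsto\varphi(m+tv)$ is then entire, without zeros and of order at most one. It equals $Ce^{\beta t}$, where $\beta=\iota\<v,u''(m)v\>$. This number is the difference of a frequency of the numerator and a frequency of the denominator along $v$. It takes finitely many values, hence is constant, contrary to Lemma \ref{lem:split}(b).

So at some smooth point of $D$ the divisor of $\varphi$ is transversal to $v$. In linear coordinates $(t,y)$ with $\partial_t=\partial_v$, the function $\varphi$ is near this point the product of $(t-\tau(y))^j$ and a holomorphic function without zeros, where $j\ne0$. Integrating $\partial_tu$ from a fixed value of $t$, we get
\begin{equation}\label{TLOGT}
u=(j/\iota)\,(t-\tau(y))\log(t-\tau(y))+\text{a holomorphic function}.
\end{equation}
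Two branches of $u$ differ by an affine function, so $\tau$ is affine. Thus $D$ contains a hyperplane along which $u''$ has a simple pole. By Lemma \ref{lem:cont}(b) the real parts of its points do not fill $\R^n$. Its normal is therefore a multiple of a real vector.
\end{proof}

\subsection{The variance of the first coordinate}

\begin{lemma}\label{lem:cut}
The map $H(m)=V(m)e_1/(m_1-a)$ is entire, and its first component $H_1$ is an affine function of $m_1$ alone.
\end{lemma}

\begin{proof}
The conclusion and the tools used below are not affected by a complex affine change of $m_1$, with the corresponding change of $\theta_1$. So we take $a=0$ and $\gamma=1$.

\emph{Step 1. Coordinates at $D_1$.} Near the point given by Lemma \ref{lem:hyp}, the identity $Vu''=I$ reads $He_1^T+VR''=I$. Hence $H$ is holomorphic there, $Ve_1$ vanishes on $D_1$, and $H$ is entire. By symmetry the first row of $V$ also vanishes on $D_1$. It follows that
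\begin{equation}\label{HONE}
H_1=1\quad\text{on }D_1,
\end{equation}
and that the block $(R''_{ij})_{i,j\ge2}$ is invertible at our point. Thus $z=e^{\theta_1}=m_1e^{1+\partial_1R}$ and $\eta=(\theta_2,\dots,\theta_n)$ are local coordinates there. We obtain a branch $m(z,\eta)$ of $k'$ which is holomorphic at $z=0$ for $\eta$ in a ball $U$, and $m_1$ has a simple zero at $z=0$. Since $2\pi ie_1$ is a period of the exponential polynomial $W$, this matrix is a Laurent polynomial in $z$ with coefficients entire in $\eta$.

We shall use the following fact several times.
\begin{quote}
(Z) No branch of $m_1(\theta)$ vanishes, either outside $D^*$ or at a point of $D^*$ near which it extends holomorphically.
\end{quote}
Outside $D^*$ this is Lemma \ref{lem:cont}(a). In the other case the zero set of $m_1$ would be locally a hypersurface contained in $D^*$. The field $Y_{e_1}$ is tangent to it by \eqref{DIV}, whereas $Y_{e_1}m_1=1$.

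\emph{Step 2. A rational function of $z$.} The vector $z\,\partial_zm=W^{-1}e_1$ is rational in $z$. We shrink $U$ so that the distinct zeros $z_j(\eta)\in\C\setminus\{0\}$ of $\det W$ are holomorphic, and so that the orders of the zeros and poles met below do not depend on $\eta$. Then
$$m_1=\rho(z,\eta)+\sum_jc_j\log(z-z_j(\eta)),$$
where $\rho$ is rational in $z$, with poles only at the $z_j$ or at $\infty$. The $c_j$ are constants by Lemma \ref{lem:cont}(a). Let $\Pi$ be the group generated by the numbers $2\pi ic_j$. Fix $\eta$, and let $O$ be the set of all values of all branches of $m_1$ for $z\ne0$ different from the $z_j$. It is open, connected and invariant under $\Pi$. By (Z) it does not meet $\Pi$.

Assume that $\Pi\ne0$. If $\rho$ had a pole, then $O$ would contain all large complex numbers by Rouch\'e's theorem, the logarithms being negligible. So $\rho$ does not depend on $z$. Put $c_\infty=-\sum_j c_j$. For each nonzero $c_j$, including $c_\infty$, the set $O$ contains a half plane $\operatorname{Re}(\zeta/c_j)<-C$. Hence $\Pi$ lies on the line $ic_j\R$. The nonzero $c_j$ are therefore real multiples of one another, and both signs occur since their sum is $0$. So $O$ meets both sides of this line, and thus the line itself. Consequently $\Pi$ is not dense in the line, and $\Pi=2\pi ic\Z$ for some $c\ne0$.

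Put $w=m_1$ if $\Pi=0$, and $w=e^{m_1/c}-1$ otherwise. Then $w$ is rational in $z$, with a simple zero at $0$, and any zero of $w$ is a zero of a branch of $m_1$. By (Z) there is no other finite zero. Suppose that a branch of $m_1$ vanishes to order $d\ge1$ at $z=\infty$. Then $z\,\partial_zm_i=\partial m_1/\partial\theta_i=O(1/z)$ for all $i$. So $m$ tends to a point of $D_1$ as $z\to\infty$, while $H_1(m)=z\,\partial_zm_1/m_1$ tends to $-d$. This contradicts \eqref{HONE}. Hence $w$ has degree one in $z$.

\emph{Step 3. The case $\Pi\ne0$ does not occur.} In this case
$$m_1=c\log\frac{1-\beta_1(\eta)z}{1-\beta_2(\eta)z}.$$
If $\beta_i$ is not identically zero, integrate $m_1=\partial k/\partial\theta_1$ near $z=1/\beta_i$. As in \eqref{TLOGT} we find that $l_i=\log\beta_i$ is affine. The formula thus continues to all $\eta$. If both $l_1$ and $l_2$ are present, then $l_1-l_2$ is constant, since otherwise a branch of $m_1$ would vanish where $l_1=l_2$ and $z$ is small. So $m_1$ is a function of a single linear form in $\theta$. Then $k''e_1$ has a fixed direction, contrary to Lemma \ref{lem:split}(a).

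\emph{Step 4. The case $\Pi=0$.} Here $1/m_1=A(\eta)/z+B(\eta)$, and
$$k''_{11}=m_1(1-Bm_1),\qquad 1/k''_{11}=A/z+2B+B^2z/A.$$
It remains to see that $B$ is constant. Since $k''_{11}=(W^{-1})_{11}$, the second formula shows that $A$ and $B$ extend meromorphically to $\C^{n-1}$. If $B$ is not identically zero, then $k=B^{-1}\log(A+Bz)+k_0(\eta)$, so $1/B$ is affine by Lemma \ref{lem:cont}(a). If it were not constant, $A/z+B$ would have a pole along the hyperplane $1/B=0$. Then $m_1$ would be holomorphic and zero at a generic point of this hyperplane, contrary to (Z).
\end{proof}

\subsection{Proof of Proposition \ref{prop:exp}}
We return to real coordinates near $0$. By Lemma \ref{lem:cut}, $\partial m_1/\partial\theta_1=v(m_1)$, where $v(m_1)=(m_1-a)H_1(m_1)$. Integrating twice gives $k=g(\theta_1+\kappa(\eta))+k_0(\eta)$ for some real analytic functions $g,\kappa,k_0$. Put $Z=(1,\kappa'(\eta))$. In the coordinates $(m_1,\eta)$ we have
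\begin{equation}\label{CUT}
m=(m_1,\;k_0'+m_1\kappa'),\qquad V(m)=v(m_1)\,Z\otimes Z+\begin{pmatrix}0&0\\0&k_0''+m_1\kappa''\end{pmatrix},\qquad H(m)=H_1(m_1)Z.
\end{equation}
Since $V$ and $H$ are entire, these identities hold for all $m_1\in\C$ and $\eta$ near $0$. For real $\eta$ near $0$ the matrix $k_0''$ is positive definite.

Suppose that $(k_0''+r\kappa'')\xi=0$ with $\xi\ne0$. Then $\kappa''\xi\ne0$. Differentiating the last identity of \eqref{CUT} in the direction $\xi$ at $m_1=r$, we get $H_1(r)=0$. By Lemma \ref{lem:split}(a), $\kappa''$ is not identically zero, so such an $r$ exists, and it is real. Therefore $H_1=c(m_1-r)$ with $c\ne0$, and $c$ is real because $v$ is. The diagonalizable matrix $(k_0'')^{-1}\kappa''$ has its eigenvalues in $\{0,-1/r\}$. Put $\chi=k_0+r\kappa$. Then $\kappa''$ and $\chi''$ have constant ranks, and
\begin{equation}\label{KERNELS}
\R^{n-1}=\ker\kappa''(\eta)\oplus\ker\chi''(\eta).
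\end{equation}

Taking $m_1=r$ in \eqref{CUT} shows that $\chi''(\eta)$ is a block of $V(r,\chi'(\eta))$, hence a function of $\chi'(\eta)$. So $\chi'''(\xi,\cdot,\cdot)=0$ for $\xi\in\ker\chi''$. If $\xi(\eta)$ is a smooth section of $\ker\chi''$, differentiating $\chi''\xi=0$ now shows that the derivatives of $\xi$ lie in $\ker\chi''$. Therefore $\ker\chi''$ is a fixed subspace $A_0$. Let $A=\R e_1\oplus A_0$. By \eqref{CUT},
$$k''A=\R Z\oplus(\{0\}\times\im\kappa'')$$
depends only on $\eta$. We show that it is constant in both directions of \eqref{KERNELS}.

It is constant along $\ker\kappa''$. Indeed $\kappa'$ is constant in these directions, and $\im\kappa''(\eta)$ is the tangent space at $\kappa'(\eta)$ to the image of the constant rank map $\kappa'$.

For $A_0$, consider the entire map $\pi(m)=m-H(m)/c$. At all the points \eqref{CUT} it equals $(r,\chi'(\eta))$. Fix $\theta_0$ near $0$, let $N=k'(\theta_0+A)$, taken near $0$, and let $p$ be the constant value of $\pi$ on $N$. The map $\pi$ is constant on each line joining $p$ to a point of $N$, so $N\subset p+\ker\pi'(p)$. Also $\pi$ is the identity on the manifold $\{(r,\chi'(\eta))\}$, which has dimension $n-\dim A$. So $\dim\ker\pi'(p)\le\dim A=\dim N$. Thus $N$ is open in an affine subspace, and its tangent space $k''A$ is constant along $A_0$.

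By Lemma \ref{lem:split}(a) we get $A=\R^n$. So $\chi''=0$ and $\pi$ is a constant $p$. With $y=m-p=(m_1-r)Z$, formula \eqref{CUT} becomes
$$V(p+y)-c\,y\otimes y=(m_1-r)\left[c(r-a)\,Z\otimes Z+\begin{pmatrix}0&0\\0&\kappa''\end{pmatrix}\right].$$
The left side is thus an entire function of $y$ which is homogeneous of degree one. It is linear, and $F$ is simple quadratic. \qed

\section{Polynomial variance functions}\label{sec:5}

In this section $F$ is irreducible, $n\ge2$, and $V$ and $W$ are polynomials, with $V(0)=I$.

\begin{proposition}\label{prop:poly}
Under these assumptions one of the following holds.

\emph{(J)} $F$ is a translate of a Wishart family, for a simple Euclidean Jordan algebra structure on $\R^n$ for which $\<\cdot,\cdot\>$ is associative.

\emph{(P)} One of $F$ and $F^*$ is simple quadratic, and the Hessians of $\log\det V$ and $\log\det W$ at $0$ have different ranks.
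\end{proposition}

\subsection{A Lie algebra of finite dimension}
Let $\g$ be the complex Lie algebra of the vector fields whose components in the coordinates $\theta$ are polynomials in $\theta$, and whose components in the coordinates $m$ are polynomials in $m$. It contains the $X_x$ and the $Y_y$. Write $Z'(\theta)$ for the Jacobian matrix of a field $Z$ in the coordinates $\theta$. The linear isotropy algebra of $\g$ is $\g_0=\{Z'(0);\,Z\in\g\}$. Since $\operatorname{ad}X_x$ is a derivative, $\g$ is stable under the translations of $\theta$. Hence $Z'(\theta)\in\g_0$ for all $Z\in\g$ and all $\theta$.

\begin{lemma}\label{lem:lie}
\emph{(a)} $\C[\theta]\cap\C[m]=\C$, and $\det V$ is not constant.

\emph{(b)} $\g$ has finite dimension.

\emph{(c)} $\g_0$ acts irreducibly on $\C^n$.
\end{lemma}

\begin{proof}
(a) The algebra $\mathcal A=\C[\theta]\cap\C[m]$ is stable under the $X_x$ and the $Y_y$. Let $L$ be the space of the linear forms in $\theta$ which belong to $\mathcal A$. Then $\mathcal A=\C[L]$, by induction on the degree. Indeed, if $f\in\mathcal A$ and all $X_xf$ are in $\C[L]$, then $X_xf$ is constant for $x\in L^\perp$. So $f$ is the sum of an element of $\C[L]$ and a linear form, and this form belongs to $L$. Similarly $\mathcal A=\C[L^*]$ for a space $L^*$ of linear forms in $m$. Comparing the common kernels of the differentials gives $k''L^\perp=L^{*\perp}$. If $L\ne0$, Lemma \ref{lem:split}(a) gives $L^{*\perp}=0$, so $k$ is a polynomial. By the theorem of Marcinkiewicz \cite{MARC}, applied on each line, $F$ is then Gaussian, hence reducible. Thus $\mathcal A=\C$. If $\det V$ were constant, the entries of $W=V^{-1}$ would be in $\mathcal A$ and $F$ would again be Gaussian.

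(b) Let $\mathcal P$ be the space of the $f\in\C[\theta]$ such that $f\det V\in\C[m]$. It contains the components in the coordinates $\theta$ of the fields of $\g$, and it is stable under derivatives by \eqref{DIV}. Suppose that its dimension is infinite. The ring $\C[[\xi_1,\dots,\xi_n]]$ is the dual space of $\C[\theta]$ for the pairing $(G,f)\mapsto(G(\partial)f)(0)$. The annihilator $J$ of $\mathcal P$ is an ideal of infinite codimension, so it lies in a prime ideal of dimension one. Normalizing the quotient by this prime, we get a nonzero formal arc $\xi(t)\in t\,\C[[t]]^n$ on which $J$ vanishes. This means that all the coefficients of the series
$$\Phi(t)=\exp\<\xi(t),\theta\>=\exp\sum_{j\ge1}l_j(\theta)t^j$$
belong to $\mathcal P$. Taking the logarithm shows that the linear forms $l_j$ belong to $\C[m,1/\det V]$.

Let $\ord$ be the valuation of $\C(m)$ defined by an irreducible factor of $\det V$. It is bounded below on $\mathcal P$. It is also bounded below on the $l_j$, which span a space of finite dimension. For a series in $t$ whose coefficients have valuations bounded below, let $\ord$ denote their minimum. By Gauss's lemma it is additive on products. Since $\partial_t\Phi=\Phi\sum jl_jt^{j-1}$ and $\ord\partial_t\Phi\ge\ord\Phi$, we get $\ord l_j\ge0$ for all $j$. So $l_j\in\C[m]$. Some $l_j$ is not zero, contrary to (a).

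(c) Let $A$ be stable under $\g_0$ and let $x\in A$. For all $y$ we have $Y_y'(\theta)x=-W(\partial_xk'')Wy\in A$. Since $k'''$ is symmetric, this says that every derivative of $k''x$ lies in $k''A$. So $k''A$ is constant, and Lemma \ref{lem:split}(a) applies.
\end{proof}

Let $\widehat\g$ be the Lie algebra of all polynomial fields in $\theta$ whose Jacobian lies everywhere in $\g_0$. It contains $\g$, and it contains the homogeneous components and the derivatives of its elements. Its homogeneous cubic elements form the second prolongation $\g_0^{(2)}$. We use two classical results of Cartan and of Kobayashi and Nagano \cite{KN}; see also \cite[Theorem 1.1]{FUHWANG}, and \cite[Section 3]{DRAISMA} for the passage from abstract Lie algebras to vector fields. They concern a complex Lie algebra $\g$ of holomorphic vector fields near $0\in\C^n$, whose values at $0$ fill $\C^n$ and whose linear isotropy algebra $\g_0$ is irreducible.
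\begin{itemize}
\item[(C1)] If $\g_0^{(2)}\ne0$, then $\g_0$ is $\mathfrak{sl}(\C^n)$ or $\mathfrak{sp}(\C^n)$, possibly with the scalars added.
\item[(C2)] If $\g$ has finite dimension and contains a nonzero field vanishing to order two at $0$, then up to a local change of coordinates $\g$ is the algebra of all holomorphic vector fields of an irreducible compact Hermitian symmetric space. If moreover $\g_0^{(2)}\ne0$, this space is the projective space.
\end{itemize}

\subsection{The case $\g_0^{(2)}=0$: Wishart families}
Here all the elements of $\widehat\g$ have degree at most two. So $W(\theta)=I-2L(\theta)+Q(\theta)$, with $L$ linear and $Q$ quadratic. Define a product on $\R^n$ by $xy=L(x)y$. Since $2\<xy,z\>=k'''(0)(x,y,z)$, the product is commutative and each $L(x)$ is symmetric. Also $L(y)=-Y_y'(0)/2\in\g_0$. Put $P(\theta)=2L(\theta)^2-L(\theta^2)$. The fields $\theta^2$ and $P(\theta)x$ belong to $\widehat\g$, since their Jacobians are $2L(\theta)$ and $2L(\theta x)+2[L(\theta),L(x)]$. Their bracket is cubic, hence zero. This reads
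$$L(\theta^2)L(\theta)+2L(\theta)L(\theta^2)=L(\theta^3)+2L(\theta)^3.$$
The right side is symmetric, so $L(\theta)$ commutes with $L(\theta^2)$. This is the Jordan identity.

Write $Q(\theta,x)$ and $P(\theta,x)$ for the polarizations. The terms of degree one in $[Y_x,Y_y]=0$ give
$$Q(\theta,x)y-Q(\theta,y)x=2x(\theta y)-2y(\theta x),$$
and $P(\theta,x)y=\theta(xy)+x(\theta y)-(\theta x)y$ satisfies the same identity. So $T(\theta,x,y)=(Q-P)(\theta,x)y$ is symmetric in its three arguments. The fields $Q(\theta)y$ and $P(\theta)y$ are in $\widehat\g$, so $T(\theta,\cdot,y)\in\g_0$. Therefore $T(\theta,\theta,\theta)$ belongs to $\g_0^{(2)}$, and $Q=P$.

An ideal of the Jordan algebra is stable under $W=I-2L+P$. By Lemma \ref{lem:split}(a) the algebra is simple. So it has a unit $e$, it is Euclidean, and $\<x,y\>=p\operatorname{tr}(xy)$ for some $p>0$ \cite[Chapter III]{FK}. Now $k''(\theta)=P(e-\theta)^{-1}$. Hence $\ell_\mu(s)=-p\log\det(e+s)$ up to an affine function, and (J) holds.

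\subsection{The case $\g_0^{(2)}\ne0$: simple quadratic families}

\emph{Step 1. The algebra $\g$ is projective.} By (C2) it is enough to find in $\g$ a nonzero field vanishing to order two. Suppose that there is none. The subalgebra $\mathfrak h$ of the fields vanishing at $0$ is then isomorphic to $\g_0$. By (C1) and complete reducibility, $\g=\mathfrak h\oplus\mathfrak p$, where $\mathfrak p$ is a copy of the standard module $\C^n$ of $\mathfrak h$. For $\mathfrak{sl}(\C^n)$ and $\mathfrak{sp}(\C^n)$, the module $\Lambda^2\C^n$ contains neither the standard nor the adjoint module. So $[\mathfrak p,\mathfrak p]$ lies in the centre of $\mathfrak h$. A nonzero central element acts on $\mathfrak p$ by a nonzero scalar, so $[\mathfrak p,\mathfrak p]=0$ in all cases. Thus $\mathfrak p$ is an ideal, on which the derivatives $\operatorname{ad}X_x$ and $\operatorname{ad}Y_y$ are nilpotent. The determinant of a basis of $\mathfrak p$ is therefore a nonzero constant in each coordinate system. The ratio of the two determinants is $\det V$, contrary to Lemma \ref{lem:lie}(a).

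So we may regard $\theta$ and $m$ as coordinates near a point $[\zeta_0]$ of the projective space of $E=\C^{n+1}$, with $\g=\mathfrak{sl}(E)$. The fields $X_x$ and $Y_y$ are induced by two commuting families of nilpotent matrices $\X_x$ and $\Y_y$. The point with coordinates $\theta$ and $m$ is
$$[\zeta]=[e^{\X_\theta}\zeta_0]=[e^{\Y_m}\zeta_0].$$
We have $E=\C\zeta_0\oplus\{\X_x\zeta_0;\,x\in\C^n\}$, and there is a linear form $\eps$ with $\eps\X_x=0$ for all $x$ and $\eps(\zeta_0)=1$. A matrix which commutes with all the $\X_x$ is determined by its value at $\zeta_0$. So a product $\X_x\X_{x'}$ is again some $\X_{x''}$. (This is the correspondence with local algebras of \cite{HT}.) Define $\eps^*$ in the same way from the $\Y_y$, and put $f=\eps(\zeta)/\eps^*(\zeta)$. Then
$$f=\eps(e^{\Y_m}\zeta_0)\in\C[m],\qquad 1/f=\eps^*(e^{\X_\theta}\zeta_0)\in\C[\theta],\qquad \det V=f^{n+1}.$$
The last identity holds because $\det(\zeta,\X_{e_1}\zeta,\dots,\X_{e_n}\zeta)$ is a multiple of $\eps(\zeta)^{n+1}$, and similarly for $\Y$ and $\eps^*$. In particular $f$ is real and not constant.

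\emph{Step 2. Concavity.} Since products of matrices $\Y_y$ are of the same form, every higher derivative of $f(m)$ is a first derivative. So $\partial_yf=1$ for some $y$, which may be taken real. In suitable real linear coordinates $f=t-\varphi(m')$. The set $\{f>0\}$ is connected, so it equals $S(\mu^*)$ by Lemma \ref{lem:cont}(b). It is convex, and therefore $f$ is concave. Hence the Hessian $G$ of $\log f$ with respect to $m$ at $0$ is negative semidefinite. By symmetry, so is the Hessian $G^*$ of $\log(1/f)$ with respect to $\theta$.

\emph{Step 3. A decomposition of $E$.} Define linear maps $\nu,\nu^*:E\to\C^n$ by $\<\nu(\zeta),y\>=\eps(\Y_y\zeta)$ and $\<\nu^*(\zeta),x\>=\eps^*(\X_x\zeta)$. Let $H$ be the field whose components in the coordinates $\theta$ are $\nabla_m\log f=\nu(\zeta)/\eps(\zeta)$. Its components in the coordinates $m$ are $\nabla_\theta\log f=-\nu^*(\zeta)/\eps^*(\zeta)$. These are polynomials in $\theta$ and in $m$ respectively. So $H\in\g$, and $H$ is induced by a matrix $h$, defined up to scalars. Thus $\X_{\nu(\zeta)}\zeta-\eps(\zeta)h\zeta=l(\zeta)\zeta$ for a linear form $l$. By nilpotency $l$ vanishes on $\ker\eps$, so it can be absorbed in $h$. Together with the symmetric statement for $-H$, this gives
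\begin{equation}\label{HH}
\X_{\nu(\zeta)}\zeta=\eps(\zeta)\,h\zeta,\qquad \Y_{\nu^*(\zeta)}\zeta=\eps^*(\zeta)\,(c-h)\zeta
\end{equation}
for some constant $c$. In particular $\eps h=0$ and $\eps^*h=c\eps^*$, so $H\log f=-c$. We also have $H\log f=\<\nabla_m\log f,V\nabla_m\log f\>$, which is positive somewhere. Hence
\begin{equation}\label{NUNU}
\<\nu(\zeta),\nu^*(\zeta)\>=c\,\eps(\zeta)\eps^*(\zeta),\qquad c\ne0.
\end{equation}

Let $x_0=\nu(\zeta_0)$. Differentiating $\nabla_m\log f=\nu(e^{\X_\theta}\zeta_0)$ at $0$ gives $\nu(\X_x\zeta_0)=Gx$. We substitute $\zeta=\zeta_0+\X_x\zeta_0$ in \eqref{HH} and separate the degrees in $x$:
$$h\zeta_0=\X_{x_0}\zeta_0,\qquad h\X_x\zeta_0=\X_{x_0}\X_x\zeta_0+\X_{Gx}\zeta_0,\qquad \X_{Gx}\X_x=0.$$
If $x$ and $x'$ are eigenvectors of $G$ with eigenvalues $\sigma$ and $\sigma'$, polarizing the last identity gives $(\sigma+\sigma')\X_x\X_{x'}=0$. Since $G$ is negative semidefinite, the space
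$$K=\{\X_x\zeta_0;\ x\in\im G\}$$
is killed by all the $\X_{x'}$. For $x\in\im G$ we thus have $\X_x\zeta=\eps(\zeta)\X_x\zeta_0$. On $K$ the matrix $h$ acts as $G$, hence invertibly. On $E/K$ it acts as the nilpotent matrix $\X_{x_0}$. So $K$ is the sum of the generalized eigenspaces of $h$ for the eigenvalues other than $0$.

Symmetrically, $K^*=\{\Y_y\zeta_0;\,y\in\im G^*\}$ is killed by all the $\Y_{y'}$, and it is the sum of the generalized eigenspaces of $h$ for the eigenvalues other than $c$. Hence $E=K+K^*$. If $\X_x\zeta_0=\Y_y\zeta_0$ were a nonzero vector of $K\cap K^*$, we would have $X_x=fY_y$, that is $k''x=fy$, contrary to Lemma \ref{lem:split}(a). So $E=K\oplus K^*$.

\emph{Step 4. Conclusion.} The vectors $y\in\im G^*$ with $\eps(\Y_y\zeta_0)=0$ form a space of dimension at least $\dim K^*-1=\dim\ker G$. They satisfy $Y_yf=0$, hence $Gy=0$. It follows that $\ker G\subset\im G^*$.

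Let $(e_i)$ be a real orthonormal basis of eigenvectors of $G$. For $\zeta=\xi+\xi^*$ with $\xi\in K$ and $\xi^*\in K^*$, put
$$\beta=\sum_i\X_{e_i}\zeta\wedge\Y_{e_i}\zeta=\sum_i\X_{e_i}\xi^*\wedge\Y_{e_i}\xi.$$
The symmetry of $V$ means that $\sum_i X_{e_i}\wedge Y_{e_i}=0$, that is $\beta\wedge\zeta=0$. As $\beta$ is bilinear in $(\xi,\xi^*)$, we get $\beta\wedge\xi=\beta\wedge\xi^*=0$. So $\beta$ is a multiple of $\xi\wedge\xi^*$. Evaluating both on $\eps\wedge\eps^*$ and using \eqref{NUNU}, we find
$$\beta=c\,\xi\wedge\xi^*,$$
first for generic $\zeta$ and then for all $\zeta$.

Now take $\xi\in K\cap\ker\eps^*$ and $\xi^*\in K^*\cap\ker\eps$. If $e_i\in\im G$, then $\X_{e_i}\xi^*=0$. If $e_i\in\ker G\subset\im G^*$, then $\Y_{e_i}\xi=0$. So $\beta=0$, and $\xi=0$ or $\xi^*=0$. By symmetry we may assume that $K\cap\ker\eps^*=0$. Then $\dim K=1$ and $K^*=\ker\eps^*$. Thus $G$ and $G^*$ have ranks $1$ and $n$, and all the products $\Y_y\Y_{y'}$ vanish. So $m$ is a system of affine coordinates on the chart $\eps^*=1$. In such coordinates the projective field $V(m)x$ is the sum of an affine field and of $\<Cm,x\>m$, for a matrix $C$ independent of $x$. The symmetry of $V$ forces $C$ to be scalar. This proves (P), and Proposition \ref{prop:poly}. \qed

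\section{The dictionary and the self dual families}\label{sec:6}

\subsection{Proof of Theorem \ref{thm:1}}
Let $(F,F^*)$ be elementary. By Propositions \ref{prop:line}, \ref{prop:exp} and \ref{prop:poly}, and by Proposition \ref{prop:exp} with $F$ and $F^*$ exchanged, each irreducible factor of $F$ is simple quadratic, or the dual of a simple quadratic family, or an affine image of a Wishart or dilogarithm family.

By Casalis \cite{CASALIS}, a simple quadratic family on $\R^d$ is, up to affine maps and convolution powers, Poisson--Gaussian, multinomial, negative multinomial--gamma or hyperbolic. By Yahata \cite[Theorem A]{YAHATA}, the first two types always have a dual, the third has one exactly when $\lambda\ge(d-1)/2$, and the fourth never has one. (For $\lambda=1$ and $d=2,3$ this corrects some negative statements of \cite[Section 7.3]{LETAC}.) We obtain the list of the theorem.

Conversely, let $F$ be simple quadratic and have a dual. In the coordinates $m$, the fields $X_x$ and $Y_y$ lie in the finite dimensional algebra of projective vector fields. So the derivatives of $W$ of all orders span a space of finite dimension, and $W$ is an exponential polynomial. The dilogarithm families are self dual by \eqref{DILOG}. The Wishart families are self dual because $-\ell_\mu'(s)$ is a positive multiple of $s^{-1}$. Their variance functions are exponential polynomials. Finally, products and affine images of elementary pairs are elementary. \qed

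\medskip
This argument and Proposition \ref{prop:line} also show that a dual pair on $\R$ whose two variance functions are meromorphic on $\C$ is elementary.

\subsection{Proof of Theorem \ref{thm:2}}
The families of the statement are self dual, as we have just seen. Conversely, let $F$ be self dual, so that $(F,F^*)$ is elementary. Let $\Lambda$ be the graph of $g=-\ell'_\mu$, and let $\sigma(s,m)=(m,s)$. Self duality means that $\sigma\Lambda=\Lambda+(p,q)$ for some $p$ and $q$. Applying $\sigma$ again gives $\Lambda=\Lambda+(p+q,p+q)$, and the convexity of $\ell_\mu$ forces $p+q=0$. Then $\Lambda+(p,0)$ is invariant under $\sigma$. So, after a tilt of $\mu$, the map $g$ is an involution of $S(\mu)$, and $V_F(g(s))V_F(s)=I$.

By Lemma \ref{lem:cont}(b), $\det V_F$ vanishes on the boundary of $S(\mu)$, so $\|g(s)\|\to\infty$ there. Hence $\ell_\mu(s)+\|s\|^2/2$ attains its minimum at a point $s_0$ of $S(\mu)$. There $g(s_0)=s_0$, so $V_F(s_0)^2=I$ and $V_F(s_0)=I$. We take $s_0$ as base point. The normalization of Section 2 then needs no linear change, and $W(\theta)=V(-\theta)$. Since $k''(0)=I$, the decomposition into irreducible factors is orthogonal, and each factor satisfies the same identity.

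Consider a factor of dimension at least two. If $W$ were not a polynomial, $V$ would be one by Proposition \ref{prop:exp}, which is absurd. So Proposition \ref{prop:poly} applies. Case (P) is excluded by $W(\theta)=V(-\theta)$, and we get a Wishart family. By Proposition \ref{prop:line}, a factor of dimension one is, up to translation and reflection, Gaussian with variance one, gamma, or the image of some $F_{a,b}$ by $x\mapsto\lambda x$ with $\lambda>0$. In the last case its dual is the image of $F_{a,b}$ by $x\mapsto x/\lambda$, so $\lambda=1$. \qed

\subsection{Self dual families with algebraic variance functions}

\begin{proposition}\label{prop:many}
Let $P(t)=t+t^2+\sum_{j=1}^Nc_jt^{\alpha_j}$ for $t>0$, where $c_j>0$ and $1<\alpha_j<3/2$. There is a self dual infinitely divisible family on $[0,\infty)$ whose parameter and mean are related by $s=P(t)$, $m=P(1/t)$. Different functions $P$ give families which are not affine images of each other. If the $\alpha_j$ are rational, the variance function is algebraic.
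\end{proposition}

\begin{proof}
The function $P$ is the Laplace exponent of a L\'evy process without positive jumps, so its inverse $P^{-1}$ is a Bernstein function \cite[Chapter VII, Theorem 1]{BERTOIN}. Since $P(1/t)$ is completely monotone, so is $g(s)=P(1/P^{-1}(s))$. If $\ell'=-g$, it follows that $e^{\lambda\ell}$ is completely monotone for all $\lambda>0$. This gives the family, which is self dual because $g$ is an involution of $(0,\infty)$. Its variance function is $-g'\circ g$, which is algebraic for rational exponents.

Suppose that $P_1\ne P_2$ give affinely equivalent families. Both have $S(\mu)=M_F=(0,\infty)$ and $g(s)\sim s^{-2}$ at $0$, so they have the same $g$. Then $\chi=P_1^{-1}\circ P_2$ satisfies $\chi(1/t)=1/\chi(t)$. Let $\alpha$ and $\beta$ be the smallest and largest exponents in $P_2-P_1$. The function $|\log(\chi(t)/t)|$ has exact order $t^{\alpha-1}$ at $0$ and $t^{\beta-2}$ at $\infty$. Hence $\alpha+\beta=3$, which is impossible.
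\end{proof}

\section{Infinitely divisible pairs}\label{sec:7}

\begin{proof}[Proof of Theorem \ref{thm:3}]
The assumptions pass to the factors of a product. So we suppose that $F$ is irreducible with $n\ge2$, and we look for a contradiction. We keep the normalization of Section 2. Note that Lemma \ref{lem:split}(a) uses no assumption on $V$ or $W$. With $\phi(t)=e^t-1-t$, the L\'evy--Khintchine formulas \cite[Theorem 25.17]{SATO} read
$$k(\theta)=\tfrac12\<\theta,\Sigma\theta\>+\int\phi(\<\theta,x\>)\,\nu(dx),\qquad u(m)=\tfrac12\<m,\Sigma^*m\>+\int\phi(-\<m,y\>)\,\nu^*(dy).$$
By steepness, $M_F$ is the interior of the set where the convex conjugate $k^*$ is finite \cite[Chapter 9]{BN}, and $u=k^*$ there. In particular $u=k^*$ on every ray from $0$ on which $k^*$ is finite.

Let $x\ne0$ be in $\supp\nu$. Let $c$ and $\bar x$ be the mass and the barycentre of the restriction of $\nu$ to a small ball around $x$. Jensen's inequality gives $k(\theta)\ge c\,\phi(\<\theta,\bar x\>)$. Hence $u(t\bar x)\le(c+t)\log(1+t/c)$ for all $t>0$. This excludes quadratic and exponential growth, so $\Sigma^*\bar x=0$ and $\<\bar x,y\>\ge0$ on $\supp\nu^*$. Shrinking the ball we get
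\begin{equation}\label{SIGN}
\Sigma^*x=0,\qquad \<x,y\>\ge0\qquad(x\in\supp\nu,\ y\in\supp\nu^*).
\end{equation}

If $x\ne0$ is in the image of $\Sigma$, then $k(\theta)\ge c\<\theta,x\>^2$ for some $c>0$, and $u(\pm tx)=O(t^2)$. So $x$ is orthogonal to $\supp\nu^*$ and $u''x$ is constant, contrary to Lemma \ref{lem:split}(a). Thus $\Sigma=0$, and $\supp\nu$ spans $\R^n$. By \eqref{SIGN}, $\Sigma^*=0$, so $\supp\nu^*$ also spans $\R^n$. By \eqref{SIGN} again, the closed convex cone $C$ generated by $\supp\nu$ contains no line. Let $e$ span one of its extreme rays. Since $u''(0)=k''(0)=I$, we have
$$\<x,e\>=\int\<x,y\>\<y,e\>\,\nu^*(dy)\ge0\quad(x\in C),\qquad e=\int x\,\<x,e\>\,\nu(dx).$$
The part of the last integral over any Borel set lies in $C$, as does the remainder. By extremality it lies in $\R e$. So $\nu$ is carried by $\R e\cup e^\perp$, and $F$ is reducible.
\end{proof}

A threshold such as $(d-1)/2$ in Theorem \ref{thm:1} is therefore a general phenomenon.

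\begin{corollary}
Let $F$ be steep, infinitely divisible and irreducible on $\R^n$, with $n\ge2$. Then its convolution power $F_\lambda$ has no dual for all small enough $\lambda>0$.
\end{corollary}

\begin{proof}
The family $F_\lambda$ has a dual exactly when $e^{\lambda k^*}$ is a Laplace transform on $M_F$. The set of these $\lambda>0$ is stable under addition, and it is closed in $(0,\infty)$ by the continuity theorem. If it accumulated at $0$ it would be $(0,\infty)$, and $F$ would have an infinitely divisible dual.
\end{proof}

\section{Remarks}\label{sec:8}
Theorem \ref{thm:1} needs its assumption on both variance functions. The cubic families have duals \cite[Section 5.2]{LETAC}, and by Proposition \ref{prop:line} the variance functions of these duals cannot be meromorphic on $\C$.

For $n\ge2$ we do not know whether Theorems \ref{thm:1} and \ref{thm:2} hold for all entire variance functions. Lemmas \ref{lem:cont} and \ref{lem:split} apply in that generality, but Sections 4 and 5 use the finite number of terms. Rational variance functions on $\R^n$ are another natural class which is not treated here.

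Theorem \ref{thm:3} reduces the steep infinitely divisible pairs to dimension one, but it does not describe them there. On the half line one is led to the completely monotone bijections of $(0,\infty)$ whose inverse is completely monotone. Proposition \ref{prop:many} shows that no list with finitely many parameters can be expected, even for involutions.

\end{document}
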